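\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\mathrm{T}}}

\begin{document}

\title{Sharp iteration bounds for dynamic portfolio selection\\ without risk-free assets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} Lam, Xu and Yin compute the time-consistent mean--variance portfolio in a market of risky assets by an iteration with a factorial error bound. We determine how many steps this iteration needs, for a fixed accuracy and deterministic coefficients. The answer is governed by an effective horizon $\Theta$, which is a squared Sharpe ratio of the equilibrium. From a starting portfolio that stays away from the minimum-variance portfolio, the number of steps is of order $\Theta$. From the minimum-variance portfolio it is at most $c_*\ln\Theta-d_*\ln\ln\Theta+O(1)$, where $c_*=4.311\ldots$ and $d_*=1.953\ldots$ are the constants in the height of a random binary search tree. Both terms are exact when the coefficients are constant and the horizon is long. In such markets every starting portfolio with constant weights, however it is tuned, needs at least $c_*\ln\Theta-O(\ln\ln\Theta)$ steps. For a fixed constant-coefficient market and constant starting weights we also find the exact asymptotic error, which shows that the factorial rate cannot be improved.

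\medskip
\noindent\textbf{Key words:} mean--variance portfolio selection, time-inconsistency, equilibrium control, policy iteration, lower bound, random binary search tree.

\section{Introduction}

The mean--variance criterion of Markowitz (1952) is time-inconsistent when it is applied at every date. Following Strotz (1955), one may regard the investor's successive selves as players and look for an equilibrium among them. Basak and Chabakauri (2010) found such a strategy for a market with a bank account. Bj\"ork and Murgoci (2010) developed an extended Hamilton--Jacobi--Bellman (HJB) system that covers general problems of this kind.

Without a bank account, the equilibrium holdings depend on wealth. Lam, Xu and Yin (2016, 2019) showed that they are affine in wealth, with a slope that solves a nonlinear integral equation; see also Pun (2018). Adapting a scheme of Bj\"ork, Murgoci and Zhou (2014), Lam, Xu and Yin (2016, Theorem 4) compute the slope iteratively, starting from full investment in the first stock. They bound the error after $n$ steps by
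\begin{equation}\label{old}
\sum_{i\ge n}\frac{K^{i+1}(T-t)^i}{i!},
\end{equation}
where $T$ is the horizon and $K$ is a constant. For a given $K$, this guarantees a fixed accuracy after a number of steps linear in $T$.

Their scheme is an instance of policy iteration: in each round, every self gives a best response to the plan of the previous round. For the pre-committed exploratory mean--variance problem, policy iteration stops after two rounds (Wang and Zhou, 2020). Under time-inconsistency it need not even improve the reward. Dai, Dong and Jia (2023) proved local convergence in a mean--variance model. Huang, Yu and Zhang (2026) proved exponential convergence for entropy-regularized problems with controlled drift. Cao and Wang (2026) treated Markov decision processes, and gave an example in which convergence fails. The rates in these works are upper bounds. We know of no earlier lower bound for the scheme of Lam, Xu and Yin, and of no earlier estimate of its number of steps that is sharp in the market parameters.

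In this paper we find that number. Let $\Theta$ be the squared Sharpe ratio of the terminal wealth that the equilibrium produces from zero initial wealth. In every market with deterministic coefficients, a start that stays away from the minimum-variance portfolio costs a number of steps of order $\Theta$. The minimum-variance start costs at most
\[
4.311\ldots\ln\Theta-1.953\ldots\ln\ln\Theta+O(1)
\]
steps, with equality for constant coefficients and long horizons. Our main lower bound states that in the latter markets no constant starting weights can reduce the factor $4.311\ldots$, even if they are chosen with full knowledge of the market. Finally, for constant coefficients and constant starting weights, we replace \eqref{old} by an asymptotic equality.

The two constants describe the height of a random binary search tree (Devroye, 1986; Reed, 2003; Drmota, 2003). The generating functions of this height are the Picard iterates of $Y'=Y^2$, a fact on which Drmota's analysis rests. We compare the portfolio iteration with that recursion and then quote Reed's theorem. The comparison does not reach a general start, for which errors of opposite signs may cancel. We limit the cancellation by counting sign changes, an idea that goes back to Sturm and to Kolmogorov, Petrovskii and Piskunov (1937), and by testing the error against the Abel polynomials of ballot theory (Tak\'acs, 1967). Our linear lower bound comes from a front that advances a bounded distance per step. Reisinger and Witte (2012) observed a similar effect for American options.

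The paper proceeds as follows. Section 2 describes the market and the algorithm. Section 3 states the four theorems, Section 4 applies them to two markets, and Section 5 concludes. The longer proofs are in the appendices.

\section{Problem formulation}

\subsection{The market and the equilibrium}

There are $m\ge2$ stocks and no bank account. The mean returns $\alpha(t)$ and the volatility matrix $\sigma(t)$ are deterministic and continuous on $[0,T]$. We assume that $\Sigma=\sigma\sigma\tr$ is positive definite and that $\alpha(t)$ is never a multiple of $\one=(1,\ldots,1)\tr$. If $u$ is the vector of amounts held, wealth satisfies
\[
dX_t=\alpha\tr u_t\,dt+u_t\tr\sigma\,dW_t,\qquad \one\tr u_t=X_t,
\]
and the reward is $J(t,x,u)=\E_{t,x}(X_T)-\frac\gamma2\mathrm{Var}_{t,x}(X_T)$ with $\gamma>0$. Put
\[
\nu^2=\frac1{\one\tr\Sigma^{-1}\one},\qquad p=\nu^2\Sigma^{-1}\one,\qquad q=\Sigma^{-1}\{\alpha-(\alpha\tr p)\one\},\qquad \beta^2=q\tr\Sigma q .
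\]
Here $p$ is the minimum-variance portfolio and $\nu>0$ is its volatility. The portfolio $q$ costs nothing and has Sharpe ratio $\beta>0$. Whenever $\one\tr w=0$, we have $p\tr\Sigma w=0$ and $q\tr\Sigma w=\alpha\tr w$.

\begin{defn} (Update of a Control Law). Given a control law $u$, let $g=\E_{t,x}(X_T)$ and $V=J(t,x,u)$. The update of $u$ is the law that, at each $(t,x)$, maximizes
\[
\alpha\tr w\,V_x+\tfrac12(V_{xx}-\gamma g_x^2)\,w\tr\Sigma w\qquad\text{subject to }\one\tr w=x .
\]
\end{defn}

A law that equals its own update solves the extended HJB system. It is then an equilibrium control, by the verification theorem of Bj\"ork and Murgoci (2010).

We write $\tau=T-t$ for the time to maturity, and evaluate the coefficients at $T-\tau$ in equations involving $\tau$. Let $y$ solve
\begin{equation}\label{ode}
y'=(1-y)(\nu^2+\beta^2y^2),\qquad y(0)=0 .
\end{equation}
It is strictly increasing, with values in $[0,1)$. The next proposition recovers the known equilibrium in the form that we need.

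\begin{prop}\label{prop}
Let $u=k_1(t)x+k_2(t)$ have continuous coefficients, with $\one\tr k_1=1$ and $\one\tr k_2=0$. Its update is affine, with slope
\begin{equation}\label{update}
p-\Big\{1-\exp\Big(-\int_t^Tk_1\tr\Sigma k_1\Big)\Big\}q .
\end{equation}
If $k_1=p-yq$, the update has the same slope and, whatever $k_2$ is, the intercept
\begin{equation}\label{intercept}
\frac1\gamma\exp\Big\{-\int_t^T(\alpha\tr k_1+k_1\tr\Sigma k_1)\Big\}\,q .
\end{equation}
\end{prop}

\begin{proof}
We have $X_T=xZ+Z'$, where $Z$ and $Z'$ do not depend on $x$. The moments of $Z$ are $a=\E Z=\exp\int_t^T\alpha\tr k_1$ and $P=\E Z^2=a^2\exp\int_t^Tk_1\tr\Sigma k_1$. With $\Xi=\mathrm{Cov}(Z,Z')$,
\[
V_x=a-\gamma(P-a^2)x-\gamma\Xi,\qquad V_{xx}-\gamma g_x^2=-\gamma P .
\]
The update is therefore $px+qV_x/(\gamma P)$, which gives \eqref{update}. The backward equations for the first two moments of $X_T$ yield
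\[
-\dot\Xi=(\alpha\tr k_1)\,\Xi+(P-a^2)\,\alpha\tr k_2+P\,k_1\tr\Sigma k_2,\qquad \Xi(T)=0 .
\]
If $k_1=p-yq$, then $k_1\tr\Sigma k_1=\nu^2+\beta^2y^2$, so \eqref{ode} gives $a^2/P=1-y$. Moreover $k_1\tr\Sigma k_2=-y\,\alpha\tr k_2$. The last two terms cancel, so $\Xi=0$ and the intercept is $qa/(\gamma P)$.
\end{proof}

The equilibrium thus has slope $p-yq$ and intercept \eqref{intercept}. Only the slope requires iteration.

\subsection{The algorithm}

Choose a continuous start $k_1^{(0)}$ with $\one\tr k_1^{(0)}=1$, and apply \eqref{update} repeatedly. For two stocks, constant coefficients and $k_1^{(0)}=(1,0)\tr$, this is the scheme of Lam, Xu and Yin (2016). Define $y_0\ge0$ by
\[
\beta^2y_0^2=(k_1^{(0)}-p)\tr\Sigma(k_1^{(0)}-p).
\]
For $n\ge1$ the iterates are $k_1^{(n)}=p-y_nq$, where
\begin{equation}\label{iter}
y_{n+1}(\tau)=1-\exp\Big\{-\int_0^\tau(\nu^2+\beta^2y_n^2)\Big\},\qquad n\ge0 .
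\end{equation}
This recursion preserves the order of nonnegative functions and has $y$ as a fixed point.

\begin{defn} (Number of Steps). For $0<\delta\le1/10$, let $N(\delta)$ be the least $N\ge1$ such that $\max_{[0,T]}|y_n-y|\le\delta$ for all $n\ge N$.
\end{defn}

Throughout, $C$ denotes a universal constant and $C_\delta$ a constant that depends only on $\delta$. Their values may change from line to line. The \emph{effective horizon} is
\[
\Theta=\theta(T),\qquad\text{where}\quad\theta(\tau)=\int_0^\tau\beta^2(1-y).
\]
The moment equations show that, from $x=0$ at time $0$, the equilibrium terminal wealth has mean $\Theta/\gamma$ and variance $\Theta/\gamma^2$. By \eqref{ode} we have $(1/y)'\le-\theta'$, and hence
\begin{equation}\label{ybound}
y\le\frac1{1+\Theta-\theta}.
\end{equation}
For $n\ge1$, put $L=-\ln(1-y)$, $L_n=-\ln(1-y_n)$ and $\Delta_n=L_n-L$. Then
\begin{equation}\label{basic}
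\Delta_n(\tau)=\int_0^\tau\beta^2(y_{n-1}^2-y^2),\qquad y_n-y=(1-y)(1-e^{-\Delta_n})=(1-y_n)(e^{\Delta_n}-1).
\end{equation}

\subsubsection*{Constant coefficients case}

Put $s=\beta/\nu$. Changing variables by means of \eqref{ode} gives
\begin{equation}\label{zeta}
\theta=s\arctan(sy),\qquad \zeta:=\int_0^\tau\beta^2y(1-y)=\tfrac12\ln(1+s^2y^2).
\end{equation}
We call the horizon \emph{long} if $T\ge\pi/(\nu\beta)$. Since $\int_0^{1/2}dy/\{(1-y)(\nu^2+\beta^2y^2)\}<\pi/(\nu\beta)$, the function $y$ then reaches $1/2$ at a time $\tau_*<T$. The value of $\zeta$ at that time is $\zeta_*=\frac12\ln(1+s^2/4)$. As $s\arctan(s/2)\le\Theta\le\pi s/2$, both $\ln s$ and $\zeta_*$ equal $\ln\Theta+O(1)$ when $\Theta\ge3$.

\section{Convergence speed}

\subsection{Starting away from the minimum-variance portfolio}

\begin{thm}\label{linear}
In every market of Section 2 the following hold.
\begin{itemize}
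\item[(i)] If $y_0\ge c$ on $[0,T]$ for a constant $c>0$, then $N(\delta)\ge(\Theta-c^{-2})/3$.
\item[(ii)] For every start, $N(\delta)\le6\Theta+C_\delta$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Let $b(\tau)=\int_0^\tau\beta^2$. By \eqref{iter}, $y_1\ge1/2$ where $b\ge c^{-2}$. If $y_n\ge1/2$ where $b\ge b_0$, then $y_{n+1}\ge1/2$ where $b\ge b_0+3$, because $3/4>\ln2$. Hence $y_n\ge1/2$ where $b\ge c^{-2}+3(n-1)$.

Suppose that $3\le3n\le\Theta-c^{-2}$, and take the time at which $\theta=\Theta-3$. There $b\ge\Theta-3$, so $y_n\ge1/2$, while $y\le1/4$ by \eqref{ybound}. Thus $N(\delta)>n$, and (i) follows.

(ii) The iterates dominate those started from $y_0=0$. By Theorem \ref{tree}(i) below, whose proof does not use this theorem, $y-y_n\le\delta$ for $n\ge5\Theta+C_\delta$. For the other side, \eqref{basic} gives
\[
(y_n-y)^+\le(1-y)\Delta_n^+,\qquad\Delta_2^+\le2\theta,\qquad\Delta_{n+1}^+\le2\int_0^\tau\Delta_n^+\,d\theta .
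\]
Therefore $\Delta_{n+1}^+\le(2\Theta)^n/n!\le(e/3)^n$ for $n\ge6\Theta$.
\end{proof}

\subsection{Starting from the minimum-variance portfolio}

Let $c_*=4.311\ldots$ be the root larger than $2$ of $c\ln(2e/c)=1$, and put
\[
d_*=\frac{3c_*}{2(c_*-1)}=1.953\ldots,\qquad h(\xi)=c_*\xi-d_*\ln(1+\xi).
\]
Then $h(\ln(1+\Theta))=c_*\ln\Theta-d_*\ln\ln\Theta+O(1)$ for $\Theta\ge3$.

\begin{thm}\label{tree}
Let $k_1^{(0)}=p$.
\begin{itemize}
\item[(i)] In every market of Section 2, for all $n\ge h(\ln(1+\Theta))+C_\delta$,
\[
\max_{[0,T]}|y_n-y|\le\delta\qquad\text{and}\qquad\int_0^T\beta^2|y_n-y|\le\delta .
\]
\item[(ii)] If the coefficients are constant and the horizon is long, then $N(\delta)\ge h(\ln(1+\Theta))-C$.
\end{itemize}
\end{thm}

\begin{proof} See Appendix A. \end{proof}

Three remarks are in order.
\begin{itemize}
\item The constants do not depend on the number of stocks, on $\gamma$, or on how the coefficients vary in time. Among markets with a given $\Theta$, those with constant coefficients and a long horizon are the worst case, up to a bounded number of steps.
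\item The integral bound controls the intercept. Using $k_1^{(n)}$ in \eqref{intercept} changes the exponent by at most $\int_0^T\beta^2|y_n-y|\,|1-y-y_n|\le\delta$.
\item With constant coefficients $\Theta\le\pi s/2$, so the number of steps stays bounded as $T\to\infty$.
\end{itemize}

\subsection{A lower bound for all constant starting weights}

The start $p$ makes every iterate too small. A start slightly different from $p$ makes the iterates too large near maturity and too small further from it, so one might hope to gain by balancing the two errors. The next theorem shows that this cannot change the leading term.

\begin{thm}\label{universal}
Assume that the coefficients are constant, the horizon is long and $\Theta\ge3$. Let $y_0$ be nonincreasing in $\tau$; in particular, $k_1^{(0)}$ may be any constant portfolio. Then
\[
N(\delta)\ge c_*\ln\Theta-C\ln\ln\Theta ,
\]
where $C$ depends neither on the market nor on the start.
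\end{thm}

\begin{proof} See Appendix B. \end{proof}

Some restriction on the start is necessary, since $y_0=y$ gives no error at all. By Theorems \ref{tree} and \ref{universal}, the best constant start in these markets needs $c_*\ln\Theta-O(\ln\ln\Theta)$ steps.

\subsection{The exact error in a fixed market}

\begin{thm}\label{exact}
Assume that the coefficients and $k_1^{(0)}$ are constant, and let $\nu_0$ be the volatility of $k_1^{(0)}$. Fix $\tau\in(0,T]$ and put $\Lambda=\ln\{1+s^2y(\tau)^2\}$. As $n\to\infty$,
\[
y_n(\tau)-y(\tau)\sim\frac{\sqrt\pi\,\{1-y(\tau)\}}{4s}\times
\begin{cases}
\Big(\dfrac{\nu_0^4}{\nu^4}-1\Big)\dfrac{\Lambda^{n-1/2}}{\Gamma(n+1/2)},&k_1^{(0)}\ne p,\\[3mm]
-\dfrac{\Lambda^{n+1/2}}{\Gamma(n+3/2)},&k_1^{(0)}=p .
\end{cases}
\]
\end{thm}

\begin{proof} See Appendix C. \end{proof}

The factorial in \eqref{old} is therefore sharp, and convergence is never quadratic in this setting. The exact base that replaces $K(T-t)$ is $\Lambda$, which is less than $\ln(1+s^2)$ for every horizon.

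\section{Examples}

\subsection{A second stock with low volatility}

For $0<\varepsilon<1$, consider
\[
dS_{1t}=S_{1t}(dt+dW_{1t}),\qquad dS_{2t}=\varepsilon S_{2t}\,dW_{2t},\qquad T=\pi(1+\varepsilon^2)/\varepsilon .
\]
Here $\beta^2=1/(1+\varepsilon^2)$, $s=1/\varepsilon$ and $q=(1,-1)\tr/(1+\varepsilon^2)$. The horizon is long, and $\Theta\sim T/2$ as $\varepsilon\to0$. Up to the factor $1+\varepsilon^2$, the quantity $|y_n-y|$ is the error in the weight of stock 1. Our theorems give the following counts for a fixed $\delta$.
\begin{itemize}
\item[(i)] The initial weight $1$ used by Lam, Xu and Yin corresponds to $y_0=1$. It needs at least $(1/6-o(1))T$ steps. The linear count suggested by \eqref{old} is thus attained in markets whose coefficients are all bounded by one.
\item[(ii)] The initial weight $\varepsilon^2/(1+\varepsilon^2)$ needs $c_*\ln T-d_*\ln\ln T+O(1)$ steps.
\item[(iii)] Every constant initial weight needs at least $c_*\ln T-O(\ln\ln T)$ steps.
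\end{itemize}

\subsection{The market of Lam, Xu and Yin}

Their numerical study takes $\alpha=(0.2,0.12)\tr$ and $\sigma=\mathrm{diag}(0.3,0.2)$, so that $s=4/3$. For every horizon, $\Theta<1.24$ and $\Lambda<1.03$. By Theorem \ref{linear}(ii), their algorithm reaches a given accuracy in this market in a number of steps that is bounded in $T$. Their start has $\nu_0^2/\nu^2=13/4$. By Theorem \ref{exact}, the computed weight of stock 1 is asymptotically too small by
\[
1.95\ldots\times(1-y)\,\Lambda^{n-1/2}/\Gamma(n+1/2).
\]

\section{Conclusion}

The error bound of Lam, Xu and Yin has the right factorial order, and for their start the number of steps can indeed be linear in the horizon. Starting from the minimum-variance portfolio reduces the count to $c_*\ln\Theta-d_*\ln\ln\Theta+O(1)$ at most. With constant coefficients and a long horizon this count is exact, and no constant start improves its leading term.

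The update of the slope does not involve the intercept or $\gamma$. The lower bounds therefore apply to full policy iteration from affine laws with the stated initial slopes. They concern this iteration and not every numerical method: with constant coefficients, \eqref{ode} can be solved by a quadrature. We have not determined the coefficient of $\ln\ln\Theta$ for the best constant start.

\appendix

\section{Proof of Theorem \ref{tree}}

Define functions on $[0,\infty)$ by
\begin{equation}\label{G}
G_0=1,\qquad e^\xi G_{n+1}(\xi)=\int_0^\xi e^v\{2G_n(v)-G_n(v)^2\}\,dv .
\end{equation}
Let $H_j$ be the height of a random binary search tree with $j$ keys. That is, $H_0=0$, and $H_j$ has the law of $1+\max(H_I,H'_{j-1-I})$, where $I$ is uniform on $\{0,\ldots,j-1\}$, $H'$ is a copy of $H$, and $I$, $H$, $H'$ are independent. We use the theorem of Reed (2003):
\[
\E H_j=c_*\ln j-d_*\ln\ln j+O(1),\qquad\mathrm{Var}\,H_j=O(1)\qquad(j\to\infty).
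\]

\begin{lem}\label{reed}
We have $0\le G_n\le1$. If $n>h(\xi)$, then $G_n(\xi)\le C\{n-h(\xi)\}^{-2}$. If $n<h(\xi)$, then $1-G_n(\xi)\le C\{n-h(\xi)\}^{-2}$.
\end{lem}

\begin{proof}
The series $Y_n(x)=\sum_j\Prob(H_j<n)x^j$ satisfy $Y_0=0$ and $Y_{n+1}=1+\int_0^xY_n^2$. Substitution shows that $1-e^{-\xi}Y_n(1-e^{-\xi})$ satisfies \eqref{G}. Hence $G_n(\xi)=\Prob(H_{\mathcal K}\ge n)$, where $\mathcal K$ is independent of the trees and $\Prob(\mathcal K=j)=e^{-\xi}(1-e^{-\xi})^j$.

For $v>0$, the variable $\ln(1+\mathcal K)-\xi$ exceeds $v$ with probability at most $\exp(1-e^v)$, and is below $-v$ with probability at most $e^{-v}$. Its second moment is thus bounded uniformly in $\xi$. Since $2\le h'\le5$, Reed's theorem gives $\E\{H_{\mathcal K}-h(\xi)\}^2\le C$. Chebyshev's inequality completes the proof.
\end{proof}

From the start $y_0=0$ we have $0\le y_n\le y$, and each $y_n$ is nondecreasing in $\tau$. Put $e_n=y-y_n$, and $D_n=-\Delta_n\ge0$ for $n\ge1$. By \eqref{basic},
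\begin{equation}\label{D}
D_{n+1}=\int_0^\tau\beta^2(2ye_n-e_n^2),\qquad(1-y)D_n\le e_n\le(1-y_n)\min(1,D_n).
\end{equation}

\medskip\noindent\textbf{Proof of (i).} Let $\tau_*$ be the time at which $y=1/2$, or $T$ if there is none. On $[0,\tau_*]$ use the variable $\xi=\int_0^\tau\beta^2y$. Writing $y=y(1-y)+y^2$ and using \eqref{ybound} and \eqref{ode}, we obtain
\begin{equation}\label{xistar}
\xi_*:=\xi(\tau_*)\le\int_0^{\tau_*}y\,d\theta+L(\tau_*)\le\ln(1+\Theta)+\ln2 .
\end{equation}

Fix $\tau_1\in(0,\tau_*]$. By \eqref{ode}, the derivative of $\ln\{y/(1-y)\}$ with respect to $\xi$ is at least $1$. Hence
\[
y\le\bar y:=2y(\tau_1)\,e^{\xi-\xi(\tau_1)}\qquad\text{on }[0,\tau_1].
\]
We claim that $e_n\le\bar y\,G_n(\xi)$ on this interval. This holds for $n=0$. The map $z\mapsto2z-z^2/\bar y$ increases on $[0,\bar y]$, so the claim for $n$ implies
\[
e_{n+1}\le D_{n+1}=\int_0^\xi\Big(2e_n-\frac{e_n^2}y\Big)d\xi\le\int_0^\xi\bar y\,(2G_n-G_n^2)\,d\xi=\bar y\,G_{n+1}(\xi).
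\]
This proves the claim. Evaluating at $\tau_1$, which was arbitrary, gives $e_n\le D_n\le2yG_n(\xi)$ on $[0,\tau_*]$ for $n\ge1$. By Lemma \ref{reed} and $h'\ge2$, for $n>h(\xi_*)$,
\[
\max_{[0,\tau_*]}D_n\le\frac C{\{n-h(\xi_*)\}^2},\qquad\int_0^{\tau_*}\beta^2e_n\le2\int_0^{\xi_*}G_n\le\frac C{n-h(\xi_*)} .
\]
Let $0<\epsilon\le1/4$. In view of \eqref{xistar}, both bounds are at most $\epsilon$ for all $n\ge n_0$, with some $n_0\le h(\ln(1+\Theta))+C_\epsilon$.

It remains to treat $[\tau_*,T]$ when $\tau_*<T$. There $y_n\ge1/4$ for $n\ge n_0$. For $n>n_0$ it follows that
\[
1-y_n\le w:=\exp\Big(-\frac1{16}\int_{\tau_*}^\tau\beta^2\Big).
\]
Put $v(\tau)=2\int_{\tau_*}^\tau\beta^2w$, so that $v\le32$. By \eqref{D}, $D_{n+1}\le\epsilon+\int_{\tau_*}^\tau\min(1,D_n)\,dv$ for $n>n_0$. Iterating gives, for $j\ge1$,
\[
D_{n_0+1+j}\le\epsilon\sum_{i<j}\frac{v^i}{i!}+\frac{v^j}{j!}\le\epsilon e^{32}+\frac{32^j}{j!}.
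\]
Also $\int_{\tau_*}^T\beta^2e_n\le16\max D_n$ for $n>n_0$. Taking $\epsilon$ small and $j$ large, in terms of $\delta$ alone, proves (i).

\medskip\noindent\textbf{Proof of (ii).} We may assume that $\Theta$ is large, so that $\zeta_*>1$. Use the variable $\zeta$ of \eqref{zeta}. For $1\le\zeta\le\zeta_*$,
\[
y=s^{-1}\sqrt{e^{2\zeta}-1}\ge\underline y:=0.9\,s^{-1}e^\zeta .
\]
Put $E_n=e_n/(1-y)$. Then $0\le E_n\le E_0=y/(1-y)$, and \eqref{D} gives
\[
E_{n+1}\ge D_{n+1}=\int_0^\zeta\Big(2E_n-\frac{E_n^2}{E_0}\Big)d\zeta .
\]
The integrand is nonnegative and increasing in $E_n$, and $E_0\ge\underline y$ on $[1,\zeta_*]$. By induction and \eqref{G}, $E_n\ge\underline y\,G_n(\zeta-1)$ on that interval. At $\zeta_*$ we have $\underline y\ge0.45$, so $e_n(\tau_*)\ge0.225\,G_n(\zeta_*-1)$. By Lemma \ref{reed}, this exceeds $1/10$ for $n\le h(\zeta_*-1)-C$. Since $\zeta_*=\ln\Theta+O(1)$, part (ii) follows. \qed

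\section{Proof of Theorem \ref{universal}}

It suffices to take $\delta=1/10$ and to prove that $N:=N(1/10)\ge c_*\ln s-C\ln\ln s$ for large $s$. We work on $[0,\tau_*]$, where $y\le1/2$, and regard $F_n=s\Delta_n$ as a function of $\zeta\in[0,\zeta_*]$. We show that a small error at step $N+1$ forces a small error at all earlier steps, on an interval that shrinks by $1/c_*$ per step. If $N$ is too small, this contradicts the form of $F_1$.

\subsection{The shape of the error}

Each $F_n$ is absolutely continuous, is $C^1$ for $\zeta>0$, and vanishes at $0$. For $n\ge1$, put $z=1-e^{-\Delta_n}$. By \eqref{basic} and \eqref{zeta},
\[
F_{n+1}'=sz\,\frac{y_n+y}y=s\Big(2z+\frac{1-y}y\,z^2\Big).
\]
As $\Delta_n\ge-\ln2$, we have $-\Delta_n^2\le z-\Delta_n\le0$ and $|z|\le|\Delta_n|/\ln2$. It follows that $F_{n+1}'$ has the sign of $F_n$, and that
\begin{align}
|F_{n+1}'|&\ge\tfrac12\min(|F_n|,s),\label{Fa}\\
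|F_n|\le|F_{n+1}'|&\le3|F_n|\qquad\text{where }F_n<0,\label{Fb}\\
|F_{n+1}'-2F_n|&\le4F_n^2\big/\sqrt{e^{2\zeta}-1}.\label{Fc}
\end{align}
For the first iterate,
\[
F_1'=\frac{sy_0^2}{y(1-y)}-\frac{sy}{1-y}.
\]
The first term is nonincreasing. The derivative of $sy/(1-y)$ is at least $(sy)'=e^{2\zeta}/\sqrt{e^{2\zeta}-1}\ge2$. Hence $F_1+\zeta^2$ is concave. In particular $2F_1(1/2)-F_1(1)\ge1/2$, so
\begin{equation}\label{first}
\max_{[0,1]}|F_1|\ge1/6 .
\end{equation}

\begin{lem}\label{shape}
Let $n\ge1$.
\begin{itemize}
\item[(i)] If $F_n(\zeta_0)<0$, then $F_n$ is decreasing on $[\zeta_0,\zeta_*]$.
\item[(ii)] If $F_n(\zeta_0)\ne0$ and $\zeta_0+\omega\le\zeta_*$, then $[\zeta_0,\zeta_0+\omega]$ contains an interval of length $\omega/10$ on which $|F_n|\ge|F_n(\zeta_0)|/2$.
\end{itemize}
\end{lem}

\begin{proof}
Consider the property
\begin{equation}\label{P}
F_n'(\zeta_1)<0\quad\Longrightarrow\quad F_n'\le F_n'(\zeta_1)/3\ \text{ on }[\zeta_1,\zeta_*].
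\end{equation}
It holds for $n=1$ by concavity. It implies (i) for the same $n$, by $F_n(0)=0$ and the mean value theorem. In turn, (i) and \eqref{Fb} imply \eqref{P} for $n+1$. So both hold for all $n$.

If $F_n(\zeta_0)<0$, then (ii) follows from (i). Let $H=F_n(\zeta_0)>0$. If $F_n\ge H/2$ on $[\zeta_0,\zeta_0+\omega/10]$, we are done. Otherwise $F_n<H/2$ at some point of this interval, and $F_n'\le-5H/\omega$ at an earlier point. By \eqref{P}, $F_n'\le-5H/(3\omega)$ from then on. Hence $F_n\le-H/2$ on $[\zeta_0+7\omega/10,\zeta_0+\omega]$.
\end{proof}

\subsection{The error at step $N+1$}

\begin{lem}\label{terminal}
We have $|F_{N+1}(\zeta)|\le Ce^\zeta e^{-(\zeta_*-\zeta)/2}$ on $[0,\zeta_*]$.
\end{lem}

\begin{proof}
Define $\tau_0$ by $y(\tau_*-\tau_0)=1/4$. By \eqref{ode}, $\beta^2\tau_0\le\int_{1/4}^{1/2}2y^{-2}dy=4$. Consider the delayed solution $\tilde y(\tau)=y((\tau-\tau_0)^+)$, and put $\tilde L=-\ln(1-\tilde y)$ and $\tilde\Delta_n=L_n-\tilde L$. In this proof, primes denote derivatives in $\tau$.

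On $(0,\tau_0]$ every $\tilde\Delta_n$ is positive. On $[\tau_0,\tau_*]$ the function $\tilde\Delta_1$ is concave, and $\tilde\Delta_{n+1}'=\beta^2(y_n^2-\tilde y^2)$ has the sign of $\tilde\Delta_n$. By induction, once $\tilde\Delta_n$ is negative it stays negative. For $n\ge N$ we have $y_n(\tau_*)\ge0.4>\tilde y(\tau_*)$. Therefore $\tilde\Delta_n\ge0$ on all of $[0,\tau_*]$, and
\[
\Delta_n\ge\tilde L-L\ge-\tau_0(\nu^2+\beta^2y^2)\ge-4s^{-2}e^{2\zeta}.
\]
Since $e^{\zeta_*}\le s$ for large $s$, this gives the required lower bound on $F_{N+1}$.

For $n\ge N$ we also have $1-y_n\ge\frac45(1-y)$ and $\tilde\Delta_n\le\ln(5/2)<1$. Consequently
\[
\tilde\Delta_{n+1}'\ge\beta^2(y_n^2-\tilde y^2)\ge2\beta^2\tilde y(1-y_n)\tilde\Delta_n\ge\tfrac85\beta^2\tilde y(1-y)\tilde\Delta_n\ge0 .
\]
The sum $U=\sum_{j\ge0}(15/16)^j\tilde\Delta_{N+1+j}$ thus satisfies $U(\tau_*)\le16$ and $U'\ge\frac32\beta^2\tilde y(1-y)U$. Because $\beta^2\int_0^{\tau_*}(y-\tilde y)\le\beta^2\tau_0/2\le2$, integration gives
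\[
\Delta_{N+1}\le U\le16\exp\{-\tfrac32(\zeta_*-\zeta-2)\}.
\]
The upper bound follows from $s\le2e^{\zeta_*}$.
\end{proof}

\subsection{A backward estimate for functions with one sign change}

The next lemma does not refer to the market. For an integer $M\ge1$, define the Abel polynomials
\[
\phi_j(x)=\frac{(j-x)(M-x)^{M-j-1}}{(M-j)!}\quad(0\le j<M),\qquad\phi_M=1 .
\]
For $j<M$ they satisfy $\phi_j\ge0$ on $(-\infty,j]$, $\phi_j(j)=0$ and $-\phi_j'=\phi_{j+1}$.

\begin{lem}\label{abel}
Let $x_0<0$ and $Q\ge M+1-x_0$. For $0\le j\le M$, let $f_j$ be absolutely continuous on $[x_0,j]$ with $f_j(x_0)=0$, and suppose that once $f_j$ is negative it stays negative. For $j<M$, put $r_j=f_{j+1}'-f_j$ on $[x_0,j]$, and let
\[
\mathcal E=\int_{x_0}^M|f_M|+\sum_{j<M}\epsilon_j,\qquad\epsilon_j=\int_{x_0}^j\phi_j|r_j| .
\]
Then for each $j<M$ there is a point $z_j$ such that $\int_{x_0}^j|x-z_j|\,\phi_j|f_j|\,dx\le9Q^3\mathcal E$.
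\end{lem}

\begin{proof}
For $j\le M$, define $\psi_j$ like $\phi_j$, with $M+1$ in place of $M$. With $i=M-j$ and $w=M-x\in[i,Q-1]$,
\[
\rho_j(x):=\frac{\psi_j(x)}{\phi_j(x)}=\frac{(w+1)^i}{(i+1)\,w^{i-1}},\qquad\text{and in particular }\rho_M(x)=M-x.
\]
For $j<M$ we have $1\le\rho_j\le eQ$ and
\[
-\rho_j'=\rho_j\,\frac{w-i+1}{w(w+1)}\ge Q^{-2}.
\]
Put $\rho_j^*=\rho_j(j)$. For $j<M$, direct substitution gives $\rho_j^*=\rho_{j+1}(j)=(1+1/i)^{i-1}$. Hence $e>\rho_0^*\ge\cdots\ge\rho_M^*=0$. Define
\begin{align*}
A_j&=\int_{x_0}^j\phi_jf_j,& B_j&=\int_{x_0}^j(\rho_j-\rho_j^*)\phi_jf_j,\\
\tilde A_j&=\int_{x_0}^j\phi_{j+1}f_{j+1},&\tilde B_j&=\int_{x_0}^j(\rho_{j+1}-\rho_j^*)\phi_{j+1}f_{j+1}.
\end{align*}
Integrate $f_{j+1}'$ by parts against $\phi_j$ and against $\psi_j-\rho_j^*\phi_j$. The boundary terms vanish, and we obtain
\[
|\tilde A_j-A_j|\le\epsilon_j,\qquad|\tilde B_j-B_j|\le eQ\epsilon_j .
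\]

We first bound $A_j$ from below. If $\tilde A_j<0$, then $f_{j+1}$ is negative somewhere in $[x_0,j]$. It is then negative on $[j,j+1]$, so $A_{j+1}\le\tilde A_j$. In all cases, the negative parts satisfy $\tilde A_j^-\le A_{j+1}^-$ and $A_j^-\le A_{j+1}^-+\epsilon_j$. Therefore every $A_j$ and $\tilde A_j$ is at least $-\mathcal E$.

We next bound $B_j$ from above. As $\rho_{j+1}$ is decreasing, the sign condition provides $\bar\rho\in[\rho_{j+1}^*,\rho_j^*]$ with $(\rho_{j+1}-\bar\rho)f_{j+1}\ge0$ on $[j,j+1]$. Comparing the integrals of $(\rho_{j+1}-\bar\rho)\phi_{j+1}f_{j+1}$ over $[x_0,j]$ and $[x_0,j+1]$ gives
\[
\tilde B_j+(\rho_j^*-\bar\rho)\tilde A_j\le B_{j+1}-(\bar\rho-\rho_{j+1}^*)A_{j+1}.
\]
Thus $B_j\le B_{j+1}+(\rho_j^*-\rho_{j+1}^*)\mathcal E+eQ\epsilon_j$. Since $B_M\le Q\int|f_M|$, summation yields $B_j\le2eQ\mathcal E$.

Finally, choose $z_j\in[x_0,j]$ with $f_j\ge0$ to its left and $f_j\le0$ to its right. Then
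\[
Q^{-2}\int_{x_0}^j|x-z_j|\,\phi_j|f_j|\le\int_{x_0}^j\{\rho_j-\rho_j(z_j)\}\phi_jf_j=B_j-\{\rho_j(z_j)-\rho_j^*\}A_j\le3eQ\mathcal E .\qedhere
\]
\end{proof}

\subsection{Completion of the proof}

We may assume that $N\le c_*\ln s$. Put
\[
Q=20\ln s,\qquad\eta=Q^{-9},\qquad\ell_n=\zeta_*-38\ln Q-\frac{N+1-n}{c_*}.
\]
If $\ell_1<1$, then $N>c_*(\zeta_*-38\ln Q-1)$, which is the desired bound. Suppose instead that $\ell_1\ge1$. We prove by downward induction that, for $s$ larger than a universal constant,
\begin{equation}\label{ind}
|F_n|\le\eta e^\zeta\quad\text{on }[0,\ell_n],\qquad1\le n\le N+1 .
\end{equation}
The case $n=1$ contradicts \eqref{first}, so this will finish the proof.

Lemma \ref{terminal} gives the stronger bound $|F_{N+1}|\le\eta^2e^\zeta$ on $[0,\ell_{N+1}]$. Now let $n\ge2$, and assume \eqref{ind} for the indices $n,\ldots,N+1$.

\medskip\noindent\emph{Step 1.} We show that
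\begin{equation}\label{gain}
|F_n(\zeta_0)|\le Q^{-1}\eta e^{\zeta_0}\qquad\text{for }0\le\zeta_0\le\ell_n-1/(2c_*).
\end{equation}
This is already known for $n=N+1$. Otherwise put $M=N+1-n$, $\ell=\zeta_0+1/(2c_*)$ and $x_0=-c_*\ell$. Then $M+1-x_0\le Q$. Define
\[
f_j(x)=(c_*/2)^je^{-\ell}F_{n+j}(\ell+x/c_*),\qquad x_0\le x\le j,\quad0\le j\le M .
\]
By Lemma \ref{shape}(i), these functions satisfy the assumptions of Lemma \ref{abel}. The argument $\zeta=\ell+x/c_*$ lies in $[0,\ell_{n+j}]$, and the definition of $c_*$ says that $(c_*/2)e^{1/c_*}=e$. The induction hypothesis and \eqref{Fc} therefore give
\[
|f_j|\le\eta e^j,\qquad|f_M|\le\eta^2e^M,\qquad|r_j|\le2\eta\,(1-e^{-2\zeta})^{-1/2}|f_j| .
\]
The integral of $(1-e^{-2\zeta})^{-1/2}$ over $x\in[x_0,j]$ is at most $CQ$. Put
\[
\mathcal W=e^{-M}\max_{j<M}\ \max_{x_0\le x\le j-1/2}\phi_j|f_j| .
\]
On the remaining interval $[j-1/2,j]$, with $i=M-j$, we have $\phi_j\le(i+1)^i/i!\le e^{i+1}$. There $\phi_j|f_j|\le\eta e^{M+1}$. Combining these bounds,
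\[
e^{-M}\mathcal E\le Q\eta^2+CQ^2\eta(\mathcal W+\eta).
\]

Let $x_0\le x\le j-1/2$. By Lemma \ref{shape}(ii), $[x,x+1/4]$ contains an interval $I$ of length $1/40$ on which $|f_j|\ge|f_j(x)|/2$. On $I$ we have $\phi_j\ge\frac38\phi_j(x)$, by Bernoulli's inequality. Also $\int_I|x'-z_j|\,dx'\ge|I|^2/4$, wherever $z_j$ lies. Lemma \ref{abel} now yields
\[
\mathcal W\le CQ^3e^{-M}\mathcal E\le CQ^5\eta(\mathcal W+\eta).
\]
Since $Q^5\eta=Q^{-4}$ is small, $\mathcal W\le CQ^5\eta^2$. Stirling's formula gives $\phi_0(-1/2)\ge e^M/(2eM^{3/2})$. Hence
\[
e^{-\ell}|F_n(\zeta_0)|=|f_0(-1/2)|\le CQ^{13/2}\eta^2=CQ^{-5/2}\eta ,
\]
which proves \eqref{gain} for large $s$.

\medskip\noindent\emph{Step 2.} Suppose that $|F_{n-1}(\zeta_0)|>\eta e^{\zeta_0}$ for some $\zeta_0\le\ell_{n-1}=\ell_n-1/c_*$. By Lemma \ref{shape}(ii) and \eqref{Fa}, the interval $[\zeta_0,\zeta_0+1/(2c_*)]$ contains an interval of length $1/(20c_*)$ on which $|F_n'|\ge\eta e^{\zeta_0}/4$. Across that interval $F_n$ changes by at least $\eta e^{\zeta_0}/(80c_*)$. For large $s$ this contradicts \eqref{gain}. So \eqref{ind} holds for $n-1$, and the theorem is proved. \qed

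\section{Proof of Theorem \ref{exact}}

In this appendix, $K$ and the $O(\cdot)$ terms may depend on the market and the start. Use $\Lambda=2\zeta$ as the variable; it ranges over a bounded interval. By \eqref{basic}, for $n\ge1$,
\[
\Delta_{n+1}(\Lambda)=\int_0^\Lambda\kappa_n\Delta_n,\qquad\kappa_n=\frac{y_n+y}{2y}\cdot\frac{1-e^{-\Delta_n}}{\Delta_n},
\]
where the last factor is $1$ if $\Delta_n=0$. Both $y$ and $\tau$ are comparable to $\sqrt\Lambda$, and $y_n\le L_n\le K\tau$ uniformly in $n$. Hence
\begin{equation}\label{kappa}
0<\kappa_n\le K,\qquad|\kappa_n-1|\le K|\Delta_n|/\sqrt\Lambda .
\end{equation}

Near zero, $y=\nu^2\tau+O(\tau^2)$ and $\nu^2\tau=\sqrt\Lambda/s+O(\Lambda)$. Put $w=\nu_0^2/\nu^2$. If $k_1^{(0)}\ne p$, then $w>1$ and
\[
\Delta_1=\frac{w-1}s\sqrt\Lambda+O(\Lambda),\qquad\kappa_1=\frac{w+1}2+O(\sqrt\Lambda),\qquad\Delta_2=\frac{w^2-1}{3s}\Lambda^{3/2}+O(\Lambda^2).
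\]
If $k_1^{(0)}=p$, then $\Delta_1=-\int_0^\tau\beta^2y^2=-\Lambda^{3/2}/(3s)+O(\Lambda^2)$. In both cases
\[
\Delta_{n_0}=A\,\Lambda^{3/2}/\Gamma(5/2)+O(\Lambda^2),
\]
with $n_0=2$ and $A=\sqrt\pi(w^2-1)/(4s)$ in the first case, and $n_0=1$ and $A=-\sqrt\pi/(4s)$ in the second.

Write $\Delta_{n_0+j}=R_j(\Lambda)\Lambda^{j+3/2}/\Gamma(j+5/2)$. Then
\[
R_{j+1}(\Lambda)=(j+5/2)\int_0^1v^{j+3/2}(\kappa_{n_0+j}R_j)(v\Lambda)\,dv .
\]
After enlarging $K$, \eqref{kappa} gives $|R_j|\le K^{j+1}$, and then
\[
|(\kappa_{n_0+j}-1)R_j|\le\frac{K^{2j+3}\Lambda^{j+1}}{\Gamma(j+5/2)}\le\epsilon_j\sqrt\Lambda
\]
for a summable sequence $\epsilon_j$. The numbers $a_j=\sup_\Lambda|R_j(\Lambda)-A|/\sqrt\Lambda$ therefore satisfy
\[
a_0<\infty,\qquad a_{j+1}\le\frac{j+5/2}{j+3}\,(a_j+\epsilon_j).
\]
The product of the factors $(j+5/2)/(j+3)$ tends to zero, so $a_j\to0$. Thus $R_j\to A$. Finally, $y_n-y\sim(1-y)\Delta_n$ by \eqref{basic}, which gives the stated formulas. \qed

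\section*{References}
\begin{description}
\item[\textmd{Basak,}] S., and Chabakauri, G. (2010). Dynamic mean--variance asset allocation. \textit{Review of Financial Studies}, 23, 2970--3016.
\item[\textmd{Bj\"ork,}] T., and Murgoci, A. (2010). A general theory of Markovian time inconsistent stochastic control problems. Working paper, SSRN 1694759.
\item[\textmd{Bj\"ork,}] T., Murgoci, A., and Zhou, X. Y. (2014). Mean--variance portfolio optimization with state-dependent risk aversion. \textit{Mathematical Finance}, 24, 1--24.
\item[\textmd{Cao,}] F., and Wang, Z. (2026). Time-inconsistent MDPs with entropy regularization: equilibrium existence and policy iteration. arXiv:2608.20811.
\item[\textmd{Dai,}] M., Dong, Y., and Jia, Y. (2023). Learning equilibrium mean-variance strategy. \textit{Mathematical Finance}, 33, 1166--1212.
\item[\textmd{Devroye,}] L. (1986). A note on the height of binary search trees. \textit{Journal of the ACM}, 33, 489--498.
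\item[\textmd{Drmota,}] M. (2003). An analytic approach to the height of binary search trees II. \textit{Journal of the ACM}, 50, 333--374.
\item[\textmd{Huang,}] Y.-J., Yu, X., and Zhang, K. (2026). Policy iteration achieves regularized equilibrium under time inconsistency. arXiv:2603.06145.
\item[\textmd{Kolmogorov,}] A. N., Petrovskii, I. G., and Piskunov, N. S. (1937). A study of the diffusion equation with increase in the amount of substance, and its application to a biological problem. \textit{Bulletin of Moscow University, Mathematics and Mechanics}, 1(6), 1--25.
\item[\textmd{Lam,}] C. K., Xu, Y., and Yin, G. (2016). Dynamic portfolio selection without risk-free assets. arXiv:1602.04975.
\item[\textmd{Lam,}] C. K., Xu, Y., and Yin, G. (2019). Dynamic portfolio choice without cash. \textit{Quantitative Finance}, 19, 313--326.
\item[\textmd{Markowitz,}] H. (1952). Portfolio selection. \textit{Journal of Finance}, 7, 77--91.
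\item[\textmd{Pun,}] C. S. (2018). Time-consistent mean-variance portfolio selection with only risky assets. \textit{Economic Modelling}, 75, 281--292.
\item[\textmd{Reed,}] B. (2003). The height of a random binary search tree. \textit{Journal of the ACM}, 50, 306--332.
\item[\textmd{Reisinger,}] C., and Witte, J. H. (2012). On the use of policy iteration as an easy way of pricing American options. \textit{SIAM Journal on Financial Mathematics}, 3, 459--478.
\item[\textmd{Strotz,}] R. H. (1955). Myopia and inconsistency in dynamic utility maximization. \textit{Review of Economic Studies}, 23, 165--180.
\item[\textmd{Tak\'acs,}] L. (1967). \textit{Combinatorial Methods in the Theory of Stochastic Processes}. New York: Wiley.
\item[\textmd{Wang,}] H., and Zhou, X. Y. (2020). Continuous-time mean--variance portfolio selection: a reinforcement learning framework. \textit{Mathematical Finance}, 30, 1273--1308.
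\end{description}

\end{document}
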